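# Online multicalibration with unbounded outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multicalibration when the outcomes are arbitrary vectors in $\mathbb R^d$ and nothing is known about their size. Existing guarantees scale with a known bound on the outcomes, and lose polynomial factors when this bound is replaced by a moment condition. We give forecasters whose error is controlled by the outcomes that actually occur, and prove lower bounds that match up to logarithmic factors. This determines how many moments multicalibration needs. For $1\le r<d+2$, a bound on the $p$-th moment allows the same $\ell_r$ error rate as bounded outcomes if and only if $p\ge\max\{2,\,r(d+2)/(d+2-r)\}$. For scalar outcomes, this means two moments for the $\ell_1$ error and six for the $\ell_2$ error. For the $\ell_1$ error we also find the optimal rate for every integrable distribution of magnitudes, including those with infinite variance. We apply the results to swap regret and omniprediction with unbounded labels.

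## 1 Introduction

We consider forecasting a sequence of outcomes $y_1,y_2,\dots$ from contexts $x_1,x_2,\dots$, both chosen by an adversary. Forecasts are *calibrated* if the outcomes average to about $v$ over the rounds in which $v$ was forecast (Foster & Vohra, 1998). They are *multicalibrated* if this remains true within each group of contexts from a given collection (Hébert-Johnson et al., 2018; Gupta et al., 2022). The standard algorithms place a grid on a bounded set known to contain the outcomes, and their error scales with the diameter of that set. For quantities such as medical costs, insurance claims or demand, no such set is available, and the largest outcome can be far larger than a typical one. This paper determines what can be achieved in that situation.

To see the difficulty, take scalar outcomes. If they lie in $[-B,B]$, the cumulative $\ell_1$ error after $T$ rounds can be kept at $\widetilde O(BT^{2/3})$ (Noarov et al., 2025; Ghuge et al., 2025), which is optimal (Collina et al., 2026). The squared $\ell_2$ error can be kept at $\widetilde O(B^2T^{1/3})$ (Fishelson et al., 2025; Luo et al., 2025; Hu et al., 2025). Now suppose we only know that $\sum_t|y_t|^p\le T$ for some $p\ge2$. Truncating the outcomes at level $B$ and running these algorithms gives errors of order
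$$
BT^{2/3}+TB^{1-p}\qquad\text{and}\qquad B^2T^{1/3}+TB^{2-p}.
$$
The best choices of $B$ yield $T^{2/3+1/(3p)}$ and $T^{1/3+4/(3p)}$. Both lose a polynomial factor for *every* finite $p$, and choosing $B$ requires knowing the scale of the data.

We show that this loss can be avoided. In the scalar case, our two forecasters have expected errors
$$
\widetilde O\Big(\big(\textstyle\sum_t|y_t|\big)^{1/3}\big(\sum_t y_t^2\big)^{1/3}\Big)
\qquad\text{and}\qquad
\widetilde O\Big(\big(\textstyle\sum_t y_t^6\big)^{1/3}\Big)
$$
on every sequence, without knowing the horizon or the scale. Two moments thus suffice for the rate $T^{2/3}$, and six suffice for $T^{1/3}$. Under the same conditions, truncation gives $T^{5/6}$ and $T^{5/9}$. We also prove that neither number of moments can be lowered.

Our forecasters solve a small zero-sum game in each round, as in the minimax approach to calibration (Hart, 2022; Gupta et al., 2022; Lee et al., 2022). In our game, the player choosing the outcome pays a penalty that grows with its size, and this penalty cancels the scale-dependent terms in the forecaster's analysis. Cancelling such terms with a regularizer is a technique from unconstrained optimization (Jacobsen & Cutkosky, 2023; Neu & Okolo, 2024). We combine it with forecasts at several scales, which Hu et al. (2026) use for swap regret on the unit interval, and with the activation rule of the zooming algorithm (Kleinberg et al., 2008). Our lower bounds extend the construction of Collina et al. (2026) to arbitrary magnitudes.

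Adapting to unknown label sizes is well understood for *external* regret (Azoury & Warmuth, 2001; Gerchinovitz, 2013), and clipping at a level learned from the past is a standard tool there (Cutkosky, 2019). Calibration is more delicate because every distinct forecast value contributes its own error, so paying for the largest outcome once per value is too expensive. To our knowledge, optimal multicalibration rates were previously known only for bounded outcomes.

**Notations.** We write $|y|$ for the sup norm on $\mathbb R^d$. We let $\|y_{1:t}\|_p=(\sum_{s\le t}|y_s|^p)^{1/p}$ and $\|y\|_p=\|y_{1:T}\|_p$. Throughout, $\alpha=1/(d+2)$ and $\ell=2+\log_2T$. The $n$-th harmonic number is $H_n$, so $H_T\le\ell$. For $z>0$, $\lceil z\rceil_2$ is the smallest number $2^j\ge z$ with $j\in\mathbb Z$. The positive constants $c,C$ depend only on $d,p,r$ and may change between occurrences.

## 2 Preliminaries

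Let $\mathcal G$ be a finite class of *groups* $g:\mathcal X\to[-1,1]$. In round $t$, the adversary chooses $x_t\in\mathcal X$ and $y_t\in\mathbb R^d$, possibly at random and depending on the whole past. The forecaster sees $x_t$, draws $\hat y_t\in\mathbb R^d$ using fresh randomness, and then sees $y_t$. For each value $v$ forecast in the first $T$ rounds, let
$$
n_v=\#\{t\le T:\hat y_t=v\},\qquad R_{v,g}=\sum_{t\le T:\,\hat y_t=v}g(x_t)(y_t-v).
$$

**Definition 2.1 (multicalibration error).** For $r\ge1$, the $\ell_r$ multicalibration error and its swap version are
$$
\mathrm{Cal}_r(T)=\max_{g\in\mathcal G}\sum_v\frac{|R_{v,g}|^r}{n_v^{r-1}},
\qquad
\mathrm{SCal}_r(T)=\sum_v\max_{g\in\mathcal G}\frac{|R_{v,g}|^r}{n_v^{r-1}}.
$$

The swap version (Gopalan et al., 2023; Garg et al., 2024) is the larger of the two. We prove upper bounds for $\mathrm{SCal}_r$ and lower bounds for $\mathrm{Cal}_r$, so every result holds for both. By the power mean inequality,
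$$
(\mathrm{Cal}_r(T)/T)^{1/r}\ \text{ and }\ (\mathrm{SCal}_r(T)/T)^{1/r}\ \text{ are nondecreasing in } r. \tag{1}
$$

We replace the maximum over groups by a smooth norm. Let $q=\max\{2,\log_2(d|\mathcal G|)\}$, and let $\|\cdot\|$ be the entrywise $\ell_q$ norm on $\mathbb R^{\mathcal G\times d}$. It lies between the largest absolute entry and twice that quantity.

## 3 Algorithm and main results

We first describe a template shared by our two forecasters. We then treat outcomes with at least two moments, move on to arbitrary tails, and finish with lower bounds.

### 3.1 Hedging against a penalized adversary

Time is divided into *epochs*, determined by past outcomes. Each epoch has a clipping level $B>0$, written $B_t$ in round $t$. Let
$$
\mathcal Y_t=(B/t)\mathbb Z^d\cap[-B,B]^d .
$$
We obtain $\tilde y_t\in\mathcal Y_t$ by clipping each coordinate of $y_t$ to $[-B,B]$ and rounding toward zero. Thus
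$$
|\tilde y_t|\le\min\{|y_t|,B_t\},\qquad |y_t-\tilde y_t|\le(|y_t|-B_t)_++B_t/t. \tag{2}
$$
In the initial rounds, where all past outcomes are zero, we forecast $0$ and set $B_t=0$ and $\tilde y_t=0$.

In every other round, the forecaster draws a *label* $i$ from a finite menu and forecasts its value $v_i\in[-B,B]^d$. Different epochs use different labels. Each label stores a count $n_i$ and an array $R_i\in\mathbb R^{\mathcal G\times d}$, both initially zero. If $i$ is drawn, then $n_i$ increases by one and $R_i$ increases by $\Delta_t(i,\tilde y_t)$, where
$$
\Delta_t(i,y)=\big(g(x_t)(y-v_i)\big)_{g\in\mathcal G}.
$$

The remaining ingredients are a potential $\Phi(R,n)\ge0$ with $\Phi(0,0)=0$, and a penalty $\psi_t:\mathcal Y_t\to(0,\infty)$. Write
$$
D_t(i,y)=\Phi\big(R_i+\Delta_t(i,y),\,n_i+1\big)-\Phi(R_i,n_i).
$$
The label is drawn from a distribution $P_t$ that solves the linear program
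$$
\min_{P,\rho}\ \rho\qquad\text{subject to}\qquad \sum_iP(i)D_t(i,y)\le\rho\,\psi_t(y)\quad\text{for all }y\in\mathcal Y_t. \tag{3}
$$
For fixed $d$, this program has size polynomial in $t$ for both forecasters below.

**Lemma 3.1.** *Suppose that for every random variable $Y\in\mathcal Y_t$, some label $i$ on the menu satisfies $\mathbb E D_t(i,Y)\le\rho\,\mathbb E\psi_t(Y)$. Then $\sum_iP_t(i)D_t(i,y)\le\rho\,\psi_t(y)$ for all $y\in\mathcal Y_t$.*

*Proof.* By the minimax theorem, the finite game with payoff $D_t(i,y)-\rho\psi_t(y)$ has value at most zero. Hence the optimum of (3) is at most $\rho$. ∎

### 3.2 Outcomes with at least two moments

Fix $p\ge2$. Our first forecaster uses $B_t=\lceil\|y_{1:t-1}\|_p\rceil_2$ and starts a new epoch whenever this value changes. Its potential and penalty are
$$
\Phi(R,n)=\frac{\|R\|^p}{n^{p/2-1}H_n},\qquad \psi_t(y)=|y|^p+(B/t)^p .
$$

Each label has a *level* $k$, with scale $\sigma_k=2^{-k}B$, and a value in $[-\sigma_k,\sigma_k]^d$. A label of level $k$ with $n_i\ge1$ *covers* the points $w$ with $|w-v_i|\le\sigma_k/\sqrt{n_i}$. For each $k=0,\dots,\lceil\log_2t\rceil$, the menu in round $t$ contains:

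- all labels of level $k$ that have been drawn in the current epoch;
- if these do not cover $[-\sigma_k,\sigma_k]^d$, one fresh label of level $k$, placed at an uncovered point of this cube by a fixed rule.

**Theorem 3.2.** *Let $2\le p<\infty$ and define $r$ by*
$$
\frac1r=\frac1p+\frac1{d+2}. \tag{4}
$$
*For every adversary and every $T$, this forecaster satisfies*
$$
\mathbb E\,\mathrm{SCal}_r(T)\le C\,q^{r/2}\,\ell^{\,r+2}\;\mathbb E\|y\|_p^r .
$$

The choice $p=2+4/d$ gives $r=2$. The choice $p=2$ gives some $r>1$, so it also controls the $\ell_1$ error through (1). We outline the argument here and give the complete proof in Appendix A.

*Proof sketch.* By Lemma 3.1, we may choose the label as if the law of the outcome $Y$ were known. We take the level with $\sigma_k\approx(\mathbb E|Y|^p)^{1/p}$, and a label whose value is within $O(\sigma_k/\sqrt{n_i+1})$ of $\mathbb EY$. A bias of this size accumulates no faster than the noise, so the potential grows by $\widetilde O(\mathbb E|Y|^p)$. The penalty pays for this growth. Thus, in expectation,
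$$
\sum_in_i\big(\|R_i\|/\sqrt{n_i}\big)^p=\widetilde O(\|y\|_p^p).
$$
The rule for fresh labels keeps rarely used labels far apart, which gives $\sum_in_i^{-d/2}=\widetilde O(1)$ within an epoch. Hölder's inequality combines the two estimates into a bound on $\sum_in_i^{1-r}\|R_i\|^r$ precisely when (4) holds. ∎

The level is chosen according to the $p$-th moment of the outcome, and not its mean. The forecaster therefore hedges on how noisy the next outcome will be, as well as on where it will fall.

### 3.3 Arbitrary tails

For the $\ell_1$ error, we can dispense with moments altogether. Let $\phi_B(z)=z^2/(B+z)$ for $z\ge0$. This function is convex and increasing, and $\phi_B(z)\le\min\{z,z^2/B\}\le2\phi_B(z)$. Define
$$
\Psi(y_{1:T})=\inf_{N\ge1,\;B>0}\Big\{N^dB+\sum_{t\le T}\frac{|y_t|}N+\sum_{t\le T}\phi_B(|y_t|)\Big\}.
$$
The three terms account for the number of forecast values, the discretization bias and the noise.

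Our second forecaster sets
$$
\Lambda_t=\lceil\Psi(y_{1:t-1})\rceil_2,\qquad S_t=\lceil\|y_{1:t-1}\|_1\rceil_2,\qquad N_t=S_t/\Lambda_t,\qquad B_t=\Lambda_t/N_t^d,
$$
and starts a new epoch whenever $(\Lambda_t,S_t)$ changes. With $\sigma_k=2^{-k}B$ as before, its menu has one label for each $k=0,\dots,\lceil\log_2t\rceil$ and each point of $(\sigma_k/N)\mathbb Z^d\cap[-\sigma_k,\sigma_k]^d$. It uses
$$
\Phi(R,n)=\sqrt{qB^2+\|R\|^2}-\sqrt q\,B,\qquad \psi_t(y)=\frac{|y|}N+\frac{|y|^2}B+\frac Bt .
$$

**Theorem 3.3.** *For every adversary and every $T$, this forecaster satisfies*
$$
\mathbb E\,\mathrm{SCal}_1(T)\le C\sqrt q\,\ell^2\;\mathbb E\Psi(y_{1:T}).
$$

The only input of this forecaster is $\mathcal G$, and it adapts to all moment orders at once. Indeed, let $p\in(1,2]$ and $\beta=d(1-1/p)$. Use $\phi_B(z)\le z^p/B^{p-1}$ and take $N^{1+\beta}=\|y\|_1/\|y\|_p$ and $B=N^{-d/p}\|y\|_p$. This gives
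$$
\Psi(y_{1:T})\le3\,\|y\|_1^{\beta/(1+\beta)}\,\|y\|_p^{1/(1+\beta)}. \tag{5}
$$

### 3.4 Lower bounds and the moment threshold

The next theorem shows that both guarantees are tight for each profile of magnitudes separately.

**Theorem 3.4.** *In each case below, there are a class of at most $4dT$ binary groups and an oblivious randomized adversary with the stated properties. The bounds hold for every forecaster, even one that knows the adversary's law.*

*(a) Given a nonnegative random variable $A$ with $0<\mathbb EA<\infty$, the magnitudes $|y_t|$ are independent copies of $A$, and*
$$
\mathbb E\,\mathrm{Cal}_1(T)\ge c\,\ell^{-1}\,\mathbb E\Psi(y_{1:T}).
$$

*(b) Given $a_1\ge\dots\ge a_T>0$ and $p,r$ as in Theorem 3.2, we have $|y_t|\le a_t$ for all $t$, and at some fixed time $m\le T$,*
$$
\mathbb E\,\mathrm{Cal}_r(m)\ge c\,\ell^{-r-1}\,\|a\|_p^r .
$$

Part (b) concerns an intermediate time. When $r>1$, a forecaster can dilute an early error by reusing the same value later, so it might hope to need fewer moments when evaluated only at a known final time. Our last result rules this out.

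**Theorem 3.5.** *Let $1\le r<d+2$ and $p>1$. Consider classes of at most $5dT$ groups and adversaries with $\mathbb E\sum_{t\le T}|y_t|^p\le T$. Set*
$$
p_r=\max\Big\{2,\ \frac{r(d+2)}{d+2-r}\Big\}.
$$

*(a) If $p\ge p_r$, the optimal expected $\ell_r$ error at time $T$ is $\widetilde\Theta(T^{1-r/(d+2)})$. The lower bound already holds for outcomes in $[-1,1]^d$.*

*(b) If $p<p_r$, there is $\gamma>0$ such that the optimal error is at least $T^{1-r/(d+2)+\gamma}$ for all large $T$, even when $T$ and $p$ are known.*

*(c) If $r=1$ and $p\le2$, the optimal error is $\widetilde\Theta\big(T^{1-\frac{p-1}{p+d(p-1)}}\big)$.*

Both theorems are proved in Appendix B.

## 4 Application to swap regret and omniprediction

Calibrated forecasts can be shared by decision makers with different objectives. Consider losses
$$
\mathcal L_F(a,y)=F(a)-\langle a,y\rangle,
$$
where $F$ is a proper closed convex function on $\mathbb R^d$. Up to terms that do not involve $a$, these include the squared loss and the losses of generalized linear models, such as Poisson regression. Given a forecast $v$, the decision maker plays a minimizer $a_F(v)$ of $\mathcal L_F(\cdot,v)$. The standard reductions (Foster & Vohra, 1997; Gopalan et al., 2023) place no restriction on the labels, so our bounds carry over.

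**Proposition 4.1.** *Suppose that $\mathcal G$ contains the constant $1$. The following hold on every realization.*

*(a) For every $F$ that is $\lambda$-strongly convex in the Euclidean norm, and every map $\pi:\mathbb R^d\to\mathbb R^d$,*
$$
\sum_{t\le T}\big(\mathcal L_F(a_F(\hat y_t),y_t)-\mathcal L_F(\pi(\hat y_t),y_t)\big)\le\frac d{2\lambda}\,\mathrm{SCal}_2(T).
$$

*(b) Let $\mathcal H$ be a class of maps $\mathcal X\to[-1,1]^d$ whose coordinates belong to $\mathcal G$. For every $F$ with domain in $[-1,1]^d$, and every assignment $v\mapsto h_v\in\mathcal H$,*
$$
\sum_{t\le T}\big(\mathcal L_F(a_F(\hat y_t),y_t)-\mathcal L_F(h_{\hat y_t}(x_t),y_t)\big)\le2d\,\mathrm{SCal}_1(T).
$$

*Proof.* With $\lambda=0$ in case (b), the optimality of $a_F(v)$ gives
$$
\mathcal L_F(a_F(v),y)-\mathcal L_F(a,y)\le\langle a-a_F(v),\,y-v\rangle-\tfrac\lambda2\|a-a_F(v)\|_2^2 .
$$
Sum over the rounds with $\hat y_t=v$. In case (a), maximizing over $a$ gives at most $d|R_{v,1}|^2/(2\lambda n_v)$. In case (b), each coordinate contributes at most $2\max_g|R_{v,g}|$. ∎

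By Theorem 3.2, one forecaster therefore gives expected swap regret $\widetilde O(\mathbb E\|y\|_{2+4/d}^2)$ for all $1$-strongly convex $F$ at once, with no bound on actions or labels. For the squared loss, this extends the rate $T^{d/(d+2)}$ of Fishelson et al. (2025) from bounded labels to labels with $2+4/d$ moments. Likewise, Theorem 3.3 gives sublinear swap omniprediction regret for the losses in (b) under a moment bound of any order $p>1$.

## 5 Discussion

Our results replace the range of the outcomes with the quantities that govern the error: the functional $\Psi$ for $r=1$, and the norm $\|y\|_p$ along the line (4). The lower bounds hold for forecasters that know the magnitudes' distribution, so not knowing the scale costs at most logarithmic factors.

Several questions remain. For $r>1$ and $p<p_r$, we show that the rate at a known final time is polynomially worse, but we do not identify its exponent. Our guarantees hold in expectation, and their constants are exponential in $d$. Our forecasters enumerate $\mathcal G$, and it would be useful to combine them with reductions to online learning such as that of Farina & Perdomo (2026). Finally, our lower bounds need groups. For $\mathcal G=\{1\}$ the upper bounds still apply, but the exponent $2/3$ is not optimal there even for binary outcomes (Dagan et al., 2025).

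## A Proofs of the upper bounds

### A.1 From labels to forecasts

The function $(z,n)\mapsto z^r/n^{r-1}$ is convex and homogeneous of degree one, hence subadditive. Splitting the rounds with a common forecast according to their labels can therefore only increase the error. We treat the initial rounds as one more block.

Within each block, write $y_t-v=(\tilde y_t-v)+(y_t-\tilde y_t)$. Since $n^{1-r}(\sum_te_t)^r\le\sum_te_t^r$ for any $n$ nonnegative numbers $e_t$, we obtain
$$
\mathrm{SCal}_r(T)\le2^{r-1}\Big(\sum_in_i^{1-r}\|R_i\|^r+\sum_{t\le T}|y_t-\tilde y_t|^r\Big). \tag{6}
$$
Here the first sum runs over the labels drawn at least once, with their states after round $T$.

### A.2 Complete proof of Theorem 3.2

We may assume that $\mathbb E\|y\|_p^r<\infty$.

**One round.** We verify the hypothesis of Lemma 3.1 with $\rho=Cq^{p/2}\ell^{p-2}$. Fix $t\le T$ and a random $Y\in\mathcal Y_t$, and let $s=(\mathbb E|Y|^p)^{1/p}\le B$. Take the largest $k\le\lceil\log_2t\rceil$ with $s\le\sigma_k$, and write $\sigma=\sigma_k$. Then $\sigma\le\max\{2s,B/t\}$, so $\sigma^p\le2^p\,\mathbb E\psi_t(Y)$. Also $|\mathbb EY|\le\sigma$.

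If some label of level $k$ covers $\mathbb EY$, choose it. Otherwise the menu has a fresh label of level $k$, and we choose that one. Let $(v,R,n)$ be the value and state of the chosen label $i$, and let $n'=n+1$. In both cases,
$$
|\mathbb EY-v|\le2\sigma/\sqrt{n'},\qquad \mathbb E|Y-v|^p\le(2\sigma)^p .
$$
Thus $\Delta=\Delta_t(i,Y)$ satisfies $\|\mathbb E\Delta\|\le4\sigma/\sqrt{n'}$ and $\mathbb E\|\Delta\|^p\le(4\sigma)^p$.

Put $z=\|R\|/\sqrt{n'}$, $\tau=\sqrt q\,\sigma$ and $H=H_{n'}$. Lemma C.1 and the inequality $z^{p-2}\tau^2\le z^{p-1}\tau+\tau^p$ give
$$
\mathbb E\|R+\Delta\|^p\le\|R\|^p+C(n')^{p/2-1}(z^{p-1}\tau+\tau^p).
$$
For $n\ge1$, the growth of the denominator of $\Phi$ contributes
$$
\Phi(R,n')-\Phi(R,n)\le n'z^p\Big(\frac1H-\frac1{H_n}\Big)\le-\frac{z^p}{H^2}.
$$
The resulting bound also holds for $n=0$, where $R=0$. Therefore
$$
\mathbb ED_t(i,Y)\le\frac{C(z^{p-1}\tau+\tau^p)}H-\frac{z^p}{H^2}.
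$$
The two terms involving $z$ have a nonpositive sum unless $z\le CH\tau$. So the right-hand side is at most $CH^{p-2}\tau^p\le\rho\,\mathbb E\psi_t(Y)$, as required.

**Summing over epochs.** The clipping levels of the epochs are distinct powers of two, each at most $2\|y\|_p$. Hence
$$
\sum_{\text{epochs}}B^r\le C\|y\|_p^r. \tag{7}
$$
The rounds of an epoch other than its last satisfy $\sum|y_t|^p\le B^p$, and the last has $|\tilde y_t|\le B$. The penalties in an epoch thus add up to at most $4B^p$.

We can have $|y_t|>B_t$ only in the last initial round or the last round of an epoch. In that case $|y_t|$ is at most the next clipping level, or at most $\|y\|_p$ if $t=T$. With (2) and (7), this gives
$$
\sum_t|y_t-\tilde y_t|^r\le C\ell\,\|y\|_p^r. \tag{8}
$$

Given the past, $x_t$ and $y_t$, the label has law $P_t$. Multiply the conclusion of Lemma 3.1 at $y=\tilde y_t$ by $B_t^{r-p}$, which is determined by the past, and sum over the rounds with $B_t>0$. Each term is bounded in absolute value by a deterministic multiple of $B_t^r$, so it is integrable. Writing $B_{(i)}$ for the clipping level of the epoch of label $i$, we get
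$$
\mathbb E\sum_iB_{(i)}^{r-p}\,\Phi(R_i,n_i)\le C\rho\,\mathbb E\|y\|_p^r. \tag{9}
$$

**Counting labels.** Consider two labels of the same epoch and level $k$, both with final count at most $n$. When the later one was first drawn, its value was not covered by the earlier one. Their values are therefore more than $\sigma_k/\sqrt n$ apart. It follows that there are at most $\lceil2\sqrt n\rceil^d$ such labels. Grouping the counts into dyadic ranges and summing over at most $\ell$ levels shows that, in each epoch,
$$
\sum_in_i^{-d/2}\le C\ell^2. \tag{10}
$$

**Conclusion.** For $u\ge0$ and $w>0$, we have $u\le w+u^{p/r}w^{1-p/r}$. Apply this with $u=n^{1-r}\|R\|^r$ and $w=(\lambda B)^rn^{-d/2}$, where $\lambda=\sqrt q\,\ell$. Since $p/r=1+p\alpha$, the exponent of $n$ in the second term is
$$
(1-r)\frac pr+\frac d2\Big(\frac pr-1\Big)=1-\frac p2 .
$$
Consequently,
$$
n^{1-r}\|R\|^r\le(\lambda B)^rn^{-d/2}+\ell\,(\lambda B)^{r-p}\,\Phi(R,n).
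$$
Sum over all labels and take expectations. By (7) and (10), the first terms contribute at most $C\lambda^r\ell^2\,\mathbb E\|y\|_p^r$. By (9) and $\ell\rho\le C\lambda^p$, the second terms contribute at most $C\lambda^r\,\mathbb E\|y\|_p^r$. Combining this with (6) and (8) proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Write $\Psi=\Psi(y_{1:T})$ and assume that $\mathbb E\Psi<\infty$. The quantity $\Psi(y_{1:t})$ is nondecreasing in $t$, and
$$
\max_{s\le t}|y_s|\le\Psi(y_{1:t})\le\|y_{1:t}\|_1 .
$$
The first inequality follows from $B+\phi_B(z)\ge z$. The second follows by letting $N\to\infty$ with $N^dB\to0$. Hence $N_t$ is a power of two in $[1,2T]$. Each value of $\Lambda$ thus occurs in at most $\ell$ epochs, and
$$
\sum_{\text{epochs}}\Lambda\le4\ell\,\Psi. \tag{11}
$$

**One round.** Given a random $Y\in\mathcal Y_t$, take the largest $k\le\lceil\log_2t\rceil$ with $|\mathbb EY|\le\sigma_k$. Round $\mathbb EY$ toward zero to a point $v$ of the grid of level $k$, and let $i$ be its label. Then
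$$
|\mathbb EY-v|\le\frac{2\,\mathbb E|Y|}N+\frac Bt,\qquad \mathbb E|Y-v|^2\le4\,\mathbb E|Y|^2 .
$$
By (18) and the concavity of the square root,
$$
\mathbb ED_t(i,Y)\le2|\mathbb EY-v|+\frac{2\sqrt q}B\,\mathbb E|Y-v|^2\le8\sqrt q\,\mathbb E\psi_t(Y).
$$
So Lemma 3.1 applies with $\rho=8\sqrt q$. The increments are integrable because $|D_t|\le4B_t\le8\Psi$.

**Summing over epochs.** An epoch has at most $(3N)^d\ell$ labels, and $\|R\|\le\Phi(R,n)+\sqrt qB$. Using $N^dB=\Lambda$, inequality (6) gives
$$
\mathbb E\,\mathrm{SCal}_1(T)\le C\sqrt q\;\mathbb E\Big[\ell\sum_{\text{epochs}}\Lambda+\sum_t\big(\psi_t(\tilde y_t)+|y_t-\tilde y_t|\big)\Big],
$$
where $\psi_t=0$ in the initial rounds. Within an epoch, (2) shows that the $t$-th summand is at most $|y_t|/N+2\phi_B(|y_t|)+2B/t$. The terms $2B/t$ add up to at most $2\ell\Lambda$ per epoch.

Fix an epoch with parameters $(\Lambda,S,N,B)$ and last round $t^*$. The prefix $y_{1:t^*-1}$ has $\ell_1$ norm in $(S/2,S]$, so $\sum_{t<t^*}|y_t|/N\le\Lambda$. Choose $(N',B')$ at which the objective defining $\Psi(y_{1:t^*-1})$ is at most $2\Lambda$. Then $N'\ge N/4$, and so $B'\le2\cdot4^dB$. Since $\phi_B\le\max\{1,B'/B\}\,\phi_{B'}$, we get $\sum_{t<t^*}\phi_B(|y_t|)\le C\Lambda$.

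It remains to account for the last round of each epoch and the last initial round. Such a round contributes at most $3|y_t|$ more. Here $|y_t|$ is at most the next epoch's $\Lambda$, or at most $\Psi$ if $t=T$. The bracket above is therefore at most $C\ell\sum_{\text{epochs}}\Lambda+3\Psi$, and (11) completes the proof. ∎

## B Proofs of the lower bounds

### B.1 The construction

As in Collina et al. (2026), we use Walsh functions to force the forecasts close to the conditional means, and then show that such forecasts cannot cancel the noise.

Let $A\ge0$ have mean $a\in(0,\infty)$. Let $N=2^\kappa$ with $\kappa\ge0$ an integer, and let $M=N^d$. The contexts are independent and uniform on $\{0,\dots,N-1\}^d$. Put $\theta(j)=\frac14+\frac j{4N}$, applied coordinatewise to vectors. Independently across rounds, draw $\varepsilon_t\in\{\pm1\}^d$ with conditional mean $\theta(x_t)$, and an independent copy $A_t$ of $A$. The outcome is $y_t=A_t\varepsilon_t$, and its conditional mean is $\mu_t=a\theta(x_t)$.

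Number the bits of $j\in\{0,\dots,N-1\}$ from the most significant one. For $I\subseteq\{1,\dots,\kappa\}$, let $w_I(j)\in\{\pm1\}$ be the parity of the bits in $I$, with $w_\emptyset=1$. The groups are the $2dN$ functions $x\mapsto(1\pm w_I(x_e))/2$, where $e$ ranges over coordinates. They include the constant $1$.

For $V\subseteq\mathbb R^d$, let $\mathrm{Err}(V)=\max_g\sum_{v\in V}|R_{v,g}|$. Let $V_+$ be the set of vectors whose first coordinate exceeds $a/8$, and let $V_-$ be its complement. Finally, set
$$
h(B)=\mathbb E\phi_B(A),\qquad \Gamma(M)=\inf_{B>0}\{MB+Th(B)\}.
$$

**Lemma B.1.** *Every forecaster satisfies*
$$
\mathcal E:=\mathbb E\,\mathrm{Err}(V_+)+\frac1N\,\mathbb E\,\mathrm{Err}(V_-)\ \ge\ \frac c{\kappa+1}\min\Big\{\frac{Ta}N,\ \Gamma(M)\Big\}.
$$

*Proof.* **Forecasts must be close to the means.** For a value $v$ and a coordinate $e$, let $s_{v,e}(j)$ be $1$ if $a\theta(j)\ge v_e$ and $-1$ otherwise. This function equals $1-2\cdot\mathbf 1\{j<k\}$ for some $k$. The set $\{j<k\}$ is a disjoint union of dyadic intervals, at most one of each length. The indicator of a dyadic interval of length $2^{\kappa-l}$ has the form $2^{-l}\sum_{I\subseteq\{1,\dots,l\}}\pm w_I$.

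The coefficient of $w_I$ in $s_{v,e}$ is thus bounded in absolute value by a number $c_I$ that does not depend on $v$, with $\sum_Ic_I=2\kappa+3$. Each $w_I$ is a difference of two groups, so
$$
\sum_{t:\,\hat y_t\in V_+}s_{\hat y_t,e}(x_{t,e})\,(y_{t,e}-\hat y_{t,e})\le2(2\kappa+3)\,\mathrm{Err}(V_+).
$$
Given the past, $x_t$ and $\hat y_t$, the $t$-th summand has mean $|\mu_{t,e}-\hat y_{t,e}|$. Summing over $e$ gives
$$
\mathbb E\sum_{t:\,\hat y_t\in V_+}|\mu_t-\hat y_t|\le C(\kappa+1)\,\mathcal E. \tag{12}
$$

For each context $j$, let $Q_j=\{v:|v-a\theta(j)|<a/(8N)\}$. These cubes are disjoint and lie in $V_+$. Let $Z$ count the rounds with $\hat y_t\notin Q_{x_t}$. A round with $\hat y_t\in V_-$ has $\mu_{t,1}-\hat y_{t,1}\ge a/8$. By considering the constant group, the expected number of such rounds is at most $(8/a)\,\mathbb E\,\mathrm{Err}(V_-)$. Every other round counted by $Z$ contributes at least $a/(8N)$ to the sum in (12). Hence
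$$
\mathbb EZ\le C(\kappa+1)\,N\mathcal E/a .
$$
Set $\epsilon=10^{-6}$. If $\mathbb EZ>\epsilon T$, the lemma follows. Assume from now on that $\mathbb EZ\le\epsilon T$.

**The noise cannot be cancelled.** Let $\xi_t=y_{t,1}-\mu_{t,1}$, and define
$$
U_j=\sum_{t:\,x_t=j}\xi_t,\qquad U_j'=\sum_{t:\,\hat y_t\in Q_j}\xi_t .
$$
The constant group and (12) give
$$
\mathbb E\sum_j|U_j'|\le C(\kappa+1)\,\mathcal E. \tag{13}
$$

The event $\{x_t=j,\ \varepsilon_{t,1}=-1\}$ is independent of $A_t$ and has probability at least $1/(4M)$. On it, $|\xi_t|\ge A_t$. Lemma C.2 therefore provides $u>0$ with $Th(u)\le4Mu$ and $\mathbb E|U_j|\ge u/3$. In particular $\Gamma(M)\le5Mu$. Summing over $j$ yields
$$
\mathbb E\sum_j|U_j|\ge\Gamma(M)/15. \tag{14}
$$

Each difference $U_j-U_j'$ is the final value of a martingale with increments in $\{0,\pm\xi_t\}$. Only rounds counted by $Z$ move these martingales, and each such round moves at most two of them. For any $B>0$, the function $f(s)=\sqrt{B^2+s^2}$ has $|f'|\le1$ and $0\le f''\le1/B$, so
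$$
f(s+z)\le f(s)+f'(s)z+4\phi_B(|z|).
$$
By convexity and $\phi_B(2z)\le4\phi_B(z)$, we have $\phi_B(|\xi_t|)\le2\phi_B(A_t)+2\phi_B(a)$. By Jensen's inequality, the conditional mean of the right-hand side is at most $4h(B)$. It follows that
$$
\mathbb E\sum_j|U_j-U_j'|\le MB+32\,\epsilon\,Th(B).
$$
Put $B=\sqrt\epsilon B_0$, use $h(B)\le h(B_0)/\sqrt\epsilon$, and minimize over $B_0$. The bound becomes $32\sqrt\epsilon\,\Gamma(M)\le\Gamma(M)/30$. Together with (13) and (14), this gives $C(\kappa+1)\mathcal E\ge\Gamma(M)/30$. ∎

### B.2 Proof of Theorem 3.4

Let $\Psi_T(A)=\inf_{N\ge1}\{Ta/N+\Gamma(N^d)\}$. Exchanging the expectation and the infimum shows that $\mathbb E\Psi(y_{1:T})\le\Psi_T(A)$.

For every $M\ge1$, we have $a\le\Gamma(M)\le Ta$. Let $N\ge1$ be the smallest power of two with $Ta/N\le\Gamma(N^d)$, so that $N\le2T$. Then $\Psi_T(A)\le4Ta/N$. Indeed, this is immediate if $N=1$, and otherwise follows by evaluating the objective at $N/2$. Since $\mathcal E\le2\,\mathbb E\,\mathrm{Cal}_1(T)$, Lemma B.1 gives
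$$
\mathbb E\,\mathrm{Cal}_1(T)\ge c\,\Psi_T(A)/\ell. \tag{15}
$$
This proves (a).

Next take a constant $A=b$ and horizon $m$. Considering the cases $B\le b$ and $B>b$ shows that
$$
\Gamma(M)\ge\min\{mb/2,\ b\sqrt{Mm}\}. \tag{16}
$$
Considering $N\le m^\alpha$ and $N>m^\alpha$ then gives $\Psi_m(b)\ge bm^{1-\alpha}/2$. By (15), (1) and Jensen's inequality, for every $r\ge1$ and $m\le T$,
$$
\mathbb E\,\mathrm{Cal}_r(m)\ge c\,\ell^{-r}\,b^r\,m^{1-r\alpha}. \tag{17}
$$

For (b), choose $m$ maximizing $ma_m^p$, take $b=a_m$, and set all outcomes after round $m$ to zero. We have $1-r\alpha=r/p$ and $\|a\|_p^p\le H_T\,ma_m^p$. The claim now follows from (17). ∎

### B.3 Proof of Theorem 3.5

**Part (a).** The lower bound is (17) with $b=1$ and $m=T$. For the upper bound, let $r'\ge r$ be the exponent paired with $p_r$ by (4). Since $p\ge p_r$, Jensen's inequality gives $\mathbb E\|y\|_{p_r}^{r'}\le T^{r'/p_r}=T^{1-r'\alpha}$. Apply Theorem 3.2, followed by (1) and Jensen's inequality.

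**Part (c).** Let $\zeta=(p-1)/(p+d(p-1))$. We have $\mathbb E\|y\|_1\le T$ and $\mathbb E\|y\|_p\le T^{1/p}$. Theorem 3.3, (5) and Hölder's inequality give the upper bound $\widetilde O(T^{1-\zeta})$.

For the lower bound, let $u=T^{\zeta/(p-1)}$. Let $A=(1+A')/2$, where $A'$ equals $u$ with probability $u^{-p}$ and is zero otherwise. Then $\mathbb EA^p\le1$ and $a\ge1/2$. Consider the objective $N^dB+Ta/N+Th(B)$:

- If $N\le T^\zeta$, then $Ta/N\ge T^{1-\zeta}/2$.
- If $B\le u$, then $Th(B)\ge Tu^{-p}\phi_u(u/2)=T^{1-\zeta}/6$.
- Otherwise, $N^dB\ge T^{d\zeta}u=T^{1-\zeta}$.

Thus $\Psi_T(A)\ge T^{1-\zeta}/6$, and (15) applies.

**Part (b).** If $p<2$, then $\zeta<\alpha$, and the claim follows from part (c) and (1). Suppose instead that $2\le p<p_r$. Then $r>1$ and $r/p_r=1-r\alpha$.

Let $m=\lceil T^{1-\alpha/2}\rceil$ and $b=(T/m)^{1/p}\ge1$. Run the construction for $m$ rounds with $A=b$ and $N=\lceil m^\alpha\rceil_2$. In the remaining rounds, use outcome $0$ and a new context on which all existing groups vanish. Add the indicator of this context as one more group. Then $\sum_t|y_t|^p=T$. By Lemma B.1 and (16), the errors of the original groups satisfy at least one of
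$$
\mathbb E\,\mathrm{Err}(V_-)\ge c\,bm/\ell,\qquad \mathbb E\,\mathrm{Err}(V_+)\ge c\,bm^{1-\alpha}/\ell .
$$

Let $K=\mathbb E\,\mathrm{Cal}_r(T)$, and let $n(V)$ count all rounds up to $T$ with a forecast in $V$. Two applications of Hölder's inequality give
$$
\mathbb E\,\mathrm{Err}(V)\le K^{1/r}\,(\mathbb En(V))^{1-1/r}.
$$
In the first case, $n(V_-)\le T$ yields $K\ge c\,\ell^{-r}T^{1-r\alpha/2}$, which suffices.

In the second case, consider a value $v\in V_+$ for which at least half of the uses come after round $m$. It contributes at least $n_v(b/16)^r$ to the error of the new group. The other values in $V_+$ are used at most $2m$ times in total. Hence $\mathbb En(V_+)\le2m+16^rK$. If $K\ge m$, we are done because $1-\alpha/2>1-r\alpha$. Otherwise $\mathbb En(V_+)\le Cm$, and
$$
K\ge c\,\ell^{-r}\,b^rm^{1-r\alpha}=c\,\ell^{-r}\,T^{1-r\alpha}\,(T/m)^{r/p-r/p_r}.
$$
Since $p<p_r$, the last factor grows as a positive power of $T$. ∎

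## C Auxiliary lemmas

Let $J(R)$ be the gradient of $\frac12\|\cdot\|^2$ at $R$. It satisfies $|\langle J(R),\Delta\rangle|\le\|R\|\|\Delta\|$. For $q\ge2$, the $\ell_q$ norm obeys the smoothness inequality (see Dümbgen et al., 2010)
$$
\|R+\Delta\|^2\le\|R\|^2+2\langle J(R),\Delta\rangle+(q-1)\|\Delta\|^2. \tag{18}
$$

**Lemma C.1.** *For $p\ge2$,*
$$
\|R+\Delta\|^p\le\|R\|^p+p\|R\|^{p-2}\langle J(R),\Delta\rangle+C\big(q\|R\|^{p-2}\|\Delta\|^2+q^{p/2}\|\Delta\|^p\big).
$$

*Proof.* If $\|R\|\le4\sqrt q\|\Delta\|$, then the left-hand side and the absolute value of the linear term are both at most $Cq^{p/2}\|\Delta\|^p$. Otherwise, $X=2\langle J(R),\Delta\rangle+q\|\Delta\|^2$ satisfies $|X|\le3\sqrt q\|R\|\|\Delta\|\le\frac34\|R\|^2$. By (18) and Taylor's theorem,
$$
\|R+\Delta\|^p\le(\|R\|^2+X)^{p/2}\le\|R\|^p+\tfrac p2\|R\|^{p-2}X+C\|R\|^{p-4}X^2 .
$$
Substituting the definition of $X$ and the bound on $|X|$ proves the claim. ∎

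The next lemma is a version of classical estimates for the mean absolute value of a sum (cf. Klass, 1980).

**Lemma C.2.** *Let $(X_t,\eta_t,A_t)_{t\le T}$ be i.i.d., with $\mathbb EX_t=0$ and $|X_t|\ge\eta_tA_t$. Suppose that $A_t$ is a copy of $A$, and that $\eta_t$ is a Bernoulli variable with mean $\pi>0$, independent of $A_t$. Then some $u>0$ satisfies $T\pi h(u)\le u$ and $\mathbb E|\sum_tX_t|\ge u/3$.*

*Proof.* Let $W_t=\eta_tA_t$, $G=(\sum_tW_t^2)^{1/2}$ and $u=\mathbb EG$. Symmetrization and the $L_1$ Khintchine inequality with constant $1/\sqrt2$ (Szarek, 1976) give $\mathbb E|\sum_tX_t|\ge u/(2\sqrt2)\ge u/3$.

Let $G_{-t}$ be defined like $G$ but without the $t$-th term. It is independent of $W_t$, has mean at most $u$, and satisfies $G\le G_{-t}+W_t$. With the convention $0/0=0$, Jensen's inequality gives
$$
u=\sum_t\mathbb E\frac{W_t^2}G\ge\sum_t\mathbb E\frac{W_t^2}{G_{-t}+W_t}\ge\sum_t\mathbb E\frac{W_t^2}{u+W_t}=T\pi h(u).\qquad∎
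$$
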